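\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ent}{\operatorname{Ent}}

\begin{document}

\title{Unbiased Estimators for Densities of Max-stable Processes\\ at High Precision and in High Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We construct two unbiased estimators for the joint density, at $d$ locations, of a max-stable field driven by a Gaussian process. The first has error at most $\eps$ with probability one. Its expected cost is $O(\log^3(1/\eps))$, compared with $O(\eps^{-2}\log\log\log(1/\eps))$ for the estimator of Blanchet and Liu, and the implied constant is $2^d$ times a polynomial. The second attains any prescribed mean relative error at data drawn from the model. Its cost is subexponential in $d$ for every bounded Gaussian field, and it is polynomial in $d$ for fields on a cube of $\R^m$ whose mean-square smoothness exceeds $m$. Both costs depend polylogarithmically on the conditioning of the covariance matrix.
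\end{abstract}

\section{Introduction}

Max-stable fields are the standard models for spatial extremes, such as annual maxima of rainfall over a region. Fitting one by likelihood requires its joint density at the monitoring stations. This density is a sum over all partitions of the set of stations, so it is hard to evaluate even for a modest network.

Let $X(\cdot)$ be a centered Gaussian field on $T\subseteq\R^m$ and let $X_1(\cdot),X_2(\cdot),\dots$ be independent copies of it. Let $(A_n)$ be the arrival times of an independent unit rate Poisson process, and put
\[
M(t)=\sup_{n\ge1}\{-\log A_n+X_n(t)\},\qquad t\in T.
\]
A deterministic drift would only translate the density, so we omit it. Fix locations $t_1,\dots,t_d$ such that $\xi=(X(t_1),\dots,X(t_d))$ has a nonsingular covariance matrix $\Sigma$. Let $f$ be the density of $M=(M(t_1),\dots,M(t_d))$.

Blanchet and Liu \cite{BL} combine a Malliavin--Thalmaier identity with randomized multilevel Monte Carlo. For fixed $d\ge3$, their main theorem provides an unbiased estimator of $f(x)$ which reaches precision $\eps$ at cost $O(\eps^{-2}\log\log\log(1/\eps))$. Their aim is to avoid exponential growth in $d$, but the theorem does not say how the variance, and hence the cost, depends on $d$.

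Most other work uses the partition formula, whose terms involve Gaussian orthant probabilities \cite{DE,WT}. Direct summation is limited to about thirteen locations \cite{CHG}. Larger problems are handled by treating the partition as a latent variable, through Gibbs sampling \cite{DER,DEO}, stochastic EM \cite{HDRG} or variational approximation \cite{AE}. We know of no bound on the cost of these methods that is subexponential in $d$. For density estimation in general simulation models, conditioning and quasi-Monte Carlo give errors that decay like a power of the budget \cite{LPB}.

We measure the size of an instance by
\[
L=d+\left\lceil\log_2\left(2+\|\Sigma\|+\|\Sigma^{-1}\|+\|x\|\right)\right\rceil ,
\]
where the norms are Euclidean. The contributions of the paper are the following.

\begin{enumerate}
\item Theorem \ref{T1} gives an unbiased estimator with $|V(x)-f(x)|\le\eps$ almost surely and expected cost $O(2^dd^3(dL+\log(1/\eps))^3)$, for every $d$, $\Sigma$ and $x$. Its replications satisfy a central limit theorem at the canonical rate. Product quadrature in the partition formula would also be polylogarithmic in $1/\eps$, but with an exponent that grows with $d$.

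\item Theorem \ref{T2} and Corollary \ref{C1}, the principal results, give an unbiased estimator with
\[
E\left|\widetilde V(M)/f(M)-1\right|\le\eps
\]
and expected cost $N\cdot(L/\eps)^{O(1)}$. For a fixed field, a fixed $\eps$ and arbitrary locations, we can take
\begin{enumerate}
\item $N=\exp(o(d))$ under the assumption $E\exp(\sup_TX)<\infty$ of \cite{BL};
\item $N=\exp(d^{1-\nu/m+o(1)})$ if the field has smoothness $\nu\le m$;
\item $N=d^{o(1)}$ if $\nu>m$, so that the cost is polynomial.
\end{enumerate}

\item The tool behind item 2 is an entropy bound, Proposition \ref{P3}. Reveal the coordinates of $M$ in a random order and guess the partition one location at a time. We bound the total uncertainty of these guesses in terms of the kriging errors of the Gaussian field.
\end{enumerate}

Several ingredients are borrowed. The differential equations for orthant probabilities are a form of those of Plackett \cite{Pl} and of Koyama and Takemura \cite{KT}. The latter report that their method can be very slow for large means and nearly singular covariances; the integration path used here avoids this. We sum over partitions as in \cite{BHK} (see \cite{KC} for a statistical application) and remove bias as in \cite{McL,RG}. The guessing scheme is an instance of sequential imputation \cite{KLW}, and the principle that a sample size is the exponential of an entropy appears in \cite{CD}. The proof of Proposition \ref{P3} uses backwards analysis \cite{Se} and a quantity similar to the eluder dimension \cite{RV}.

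Section \ref{S2} builds the estimators in steps. Section \ref{S3} states and proves the main results, and Section \ref{S4} applies them to classes of fields. Two numerical subroutines are deferred to the appendix, Section \ref{S5}.

\section{General Strategy and Background}\label{S2}

We first recall the partition formula. In the second and third steps we evaluate all of its terms together, to high precision. In the fourth step we search instead for a short list of terms that carries most of the sum. Finally we randomize both procedures to remove their bias.

We work with exact real numbers. Each arithmetic operation, comparison, evaluation of $\exp$, $\log$ or a square root, and each uniform random variable costs one unit. (In \cite{BL} only random variables are counted.) The letters $c,C$ denote positive absolute constants, and $C_\alpha$ denotes a constant depending only on $\alpha$. Their values may change from line to line.

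\subsection{Step 1: The Partition Formula}

Write $[d]=\{1,\dots,d\}$, and let $\one$ be the vector of ones. The vectors $(-\log A_n+X_n(t_i))_{i\in[d]}$ form a Poisson process on $\R^d$ with intensity
\[
\lambda(y)=\int_{\R}e^{-u}\phi_\Sigma(y-u\one)\,du,
\]
where $\phi_\Sigma$ is the density of $\xi$. For nonempty $B\subseteq[d]$ define
\[
\Lambda(x)=\int_{y\not\le x}\lambda(y)\,dy,\qquad
w_B(x)=\int_{y_{B^c}\le x_{B^c}}\lambda(x_B,y_{B^c})\,dy_{B^c}.
\]
A superscript $I$ indicates the same objects for the locations in $I\subseteq[d]$ only. Let $\Pi$ be the partition of $[d]$ in which two indices share a block when the same Poisson point attains both maxima. Let $\Pi_I$ be its restriction to $I$.

We use the following result of Dombry and \'Eyi-Minko \cite{DE}; see also \cite{DER}.
\begin{enumerate}
\item[D1)] The pair $(M_I,\Pi_I)$ has density $f^I(x_I,\pi)=e^{-\Lambda^I(x_I)}\prod_{B\in\pi}w_B^I(x_I)$.
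\item[D2)] Given $(M_I,\Pi_I)=(x_I,\pi)$, the points attaining the maxima on the different blocks are independent. The point of block $B$ equals $x_B$ on $B$, and its other coordinates have density proportional to $\lambda(x_B,y_{B^c})1\{y_j<x_j,\ j\in I\setminus B\}$. The remaining points form an independent Poisson process with intensity $\lambda(y)1\{y_I<x_I\}$.
\end{enumerate}
Since $w_{\{i\}}=-\partial_i\Lambda$ and $\Lambda(x+u\one)=e^{-u}\Lambda(x)$, we have $\Lambda=\sum_iw_{\{i\}}$. Therefore
\begin{equation}\label{part}
f(x)=\sum_\pi f(x,\pi),\qquad f(x,\pi)=\exp\Big(-\sum_iw_{\{i\}}\Big)\prod_{B\in\pi}w_B .
\end{equation}
We also put $\bar\Lambda(x)=\sum_ie^{\Sigma_{ii}/2-x_i}$, so that $\bar\Lambda/d\le\Lambda\le\bar\Lambda$. Each term of $\bar\Lambda(M)$ is a standard exponential variable, and hence $E\bar\Lambda(M)=d$.

The Gaussian integral defining $\lambda$ is explicit. It gives $\lambda(x-y)=\lambda(x)\exp(g^Ty-\frac12y^T\Theta y)$, where
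\[
\Theta=\Sigma^{-1}-\frac{\Sigma^{-1}\one\one^T\Sigma^{-1}}{\one^T\Sigma^{-1}\one},\qquad
g=\Theta x+\frac{\Sigma^{-1}\one}{\one^T\Sigma^{-1}\one}.
\]
Note that $y^T\Theta y=\min_u(y-u\one)^T\Sigma^{-1}(y-u\one)$. If $y$ has a zero coordinate, then $\|y-u\one\|^2\ge\|y\|^2/d$ for all $u$. So for every $S\subsetneq[d]$ the principal submatrix $\Theta_S$ satisfies
\begin{equation}\label{eig}
\|\Theta_S\|\le2^L,\qquad\|\Theta_S^{-1}\|\le2^L,\qquad\text{and moreover}\quad\|g\|\le2^{CL}.
\end{equation}
With $S=B^c$ we can write $w_B=\gamma_Bp_S$. Here
\[
\gamma_B=\int\lambda(x_B,y_S)\,dy_S=\lambda(x)\det(\Theta_S/2\pi)^{-1/2}\exp\left(\tfrac12g_S^T\Theta_S^{-1}g_S\right)
\]
is explicit, and $p_S$ is the mass of the positive orthant under $\mathcal N(\Theta_S^{-1}g_S,\Theta_S^{-1})$, with $p_\emptyset=1$.

\subsection{Step 2: All Orthant Probabilities from One Differential Equation}

Let $p_S(t)$ be the value of $p_S$ when $g$ is replaced by $tg$. For $j\in S$ put
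\[
z_{S,j}=(\Theta_S^{-1}g_S)_j\big/\sqrt{(\Theta_S^{-1})_{jj}} .
\]
Then $p_S(t)$ is the distribution function of a Gaussian vector with standard marginals, evaluated at $(tz_{S,j})_{j\in S}$. Conditioning the density proportional to $\exp(tg_S^Ty-\frac12y^T\Theta_Sy)$ on $y_j=0$ gives the density of the same form for $S\setminus\{j\}$. Hence, with $\phi$ the standard normal density and $\psi(z)=z\phi(z)$,
\begin{equation}\label{ode}
\frac{d}{d\tau}\,p_S(e^\tau)=\sum_{j\in S}\psi(z_{S,j}e^\tau)\,p_{S\setminus\{j\}}(e^\tau).
\end{equation}
This one sparse system contains all the probabilities we need. Its coefficients are bounded whatever $\Sigma$ and $x$ are. If no $z_{S,j}$ vanishes, its solution converges doubly exponentially fast to a known vector of zeros and ones as $\tau\to\infty$. Integrating backwards gives the following result, proved in Section \ref{A1}.

\begin{proposition}\label{P1}
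For every integer $n\ge1$, a randomized algorithm returns all $p_S$, $S\subsetneq[d]$, with errors at most $2^{-n}$ almost surely. Its cost is at most $C2^dd^3(n+L)^3$ times a geometric random variable of mean at most two.
\end{proposition}

\subsection{Step 3: Summing over All Partitions}

\begin{proposition}\label{P2}
For every integer $n\ge1$ one can simulate $W_n(x)$ with $|W_n(x)-f(x)|\le2^{-n}$ almost surely. The cost is at most $C2^dd^3(n+dL)^3$ times a geometric random variable of mean at most two.
\end{proposition}

\begin{proof}
Let $\Omega=\max(2^L,\bar\Lambda(x))$. For $i\in B$, the conditional density of $\xi_{B\setminus\{i\}}$ given $\xi_i$ is at most $2^{L(|B|-1)}$. Thus $\gamma_B\le2^{L(|B|-1)}e^{\Sigma_{ii}/2-x_i}\le\Omega^{|B|}$. There are at most $d^d$ partitions, so
\[
f(x)\le(d\Omega)^de^{-\bar\Lambda(x)/d}.
\]
If the right side is at most $2^{-n}$, return $0$. Otherwise $\bar\Lambda(x)\le dn+d^2\log(d\Omega)$, which forces $\log\Omega\le C(L+\log n)$.

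Regard (\ref{part}) as a function of the numbers $p_S\in[0,1]$. It is Lipschitz in the maximum norm, with constant at most $(d+\Omega)(d\Omega)^d$. Since $d\log n\le n+d\log d$, it suffices to apply Proposition \ref{P1} with $C(n+dL)$ in place of $n$ and to project the results onto $[0,1]$.

It remains to evaluate the sum. Following \cite{BHK}, and writing $[z^d]$ for the coefficient of $z^d$,
\[
\sum_\pi\prod_{B\in\pi}w_B=\sum_{I\subseteq[d]}(-1)^{d-|I|}\,[z^d]\exp\Big(\sum_{\emptyset\ne B\subseteq I}w_Bz^{|B|}\Big).
\]
Indeed, the coefficient selects families of sets of total size $d$, and the alternating sum keeps those which cover $[d]$. The inner sums are obtained for all $I$ in $O(d^22^d)$ operations, by summing over one coordinate of the cube $\{0,1\}^d$ at a time. Each truncated exponential takes $O(d^2)$ operations.
\end{proof}

\subsection{Step 4: Guessing the Partition}\label{guess}

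Let $\prec$ be a uniformly random order of $[d]$, and let $I_n$ consist of its first $n$ elements. Given $x$, we grow a partition as follows. Start with the only partition of $I_1$. A partition of $I_{n-1}$ has at most $n$ extensions $\pi'$ to $I_n$, because the new index either joins a block or starts one. Choose among them with probabilities proportional to $\prod_{B\in\pi'}w_B^{I_n}(x_{I_n})$. By D1), for a given order the final partition has law
\begin{equation}\label{q}
q(\pi\mid x)=\prod_{n=2}^dP\left(\Pi_{I_n}=\pi_{I_n}\mid M_{I_n}=x_{I_n},\ \Pi_{I_{n-1}}=\pi_{I_{n-1}}\right).
\end{equation}
This differs from the posterior law of $\Pi$, since each choice ignores the later coordinates. Its advantage is that one run involves only polynomially many weights. Each weight can be approximated by a volume algorithm, as we verify in Section \ref{A2}.

\begin{lemma}\label{L1}
For $\emptyset\ne B\subseteq I\subseteq[d]$ and $0<\eta'<1/2$, one can simulate at cost $(L/\eta')^{O(1)}$ a variable $\hat w$ such that
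\[
0<\hat w\le e^{CL^2}w_B^I\qquad\text{and}\qquad P\left(|\log(\hat w/w_B^I)|>\eta'\right)\le e^{-1/\eta'}.
\]
\end{lemma}

\subsection{Final Form of the Estimators}\label{final}

Fix $\eps\in(0,1)$. Put $n_0=\lceil\log_2(4/\eps)\rceil$, and let $R$ be independent of the $W_n(x)$, with $P(R=k)=2^{-k}$ for $k\ge1$. The first estimator is
\begin{equation}\label{V}
V(x)=W_{n_0}(x)+2^R\left(W_{n_0+2R}(x)-W_{n_0+2R-2}(x)\right).
\end{equation}

The second estimator has a further parameter, an integer $N\ge1$. Put $\eta=\eps/11$ and $\eta'=c\eta^2/L^3$, with $c$ sufficiently small. Every weight needed in items 2 and 3 below is replaced by a fresh approximation from Lemma \ref{L1}.
\begin{enumerate}
\item If $\bar\Lambda(x)>d/\eta$, set $\hat f(x)=0$ and go to item 4.
\item Draw the order $\prec$. With this order, run the procedure of Section \ref{guess} independently $N$ times. Let $\mathcal L$ be the set of distinct partitions obtained.
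\item For each $\pi\in\mathcal L$, compute an approximation $\hat f(x,\pi)$ from (\ref{part}). Set $\hat f(x)=\sum_{\pi\in\mathcal L}\hat f(x,\pi)$.
\item With probability $1-2^{-d}$, return $\widetilde V(x)=\hat f(x)$. Otherwise simulate (\ref{V}) independently, with $\eps_x=\eta\prod_i(4+4x_i^2)^{-1}$ in place of $\eps$, and return
\[
\widetilde V(x)=\hat f(x)+2^d\big(V(x)-\hat f(x)\big).
\]
\end{enumerate}

\section{Main Results}\label{S3}

\begin{theorem}\label{T1}
Let $\mathcal C$ be the cost of simulating $V(x)$. For every $d\ge1$, nonsingular $\Sigma$, $x\in\R^d$ and $\eps\in(0,1)$,
\[
EV(x)=f(x),\qquad|V(x)-f(x)|\le\eps\ \text{ a.s.},\qquad E\mathcal C\le C2^dd^3\big(dL+\log(1/\eps)\big)^3,
\]
and $\mathcal C$ has finite moments of all orders. Moreover, if $\bar V_b$ is the average of the independent replications completed within a budget $b$, then as $b\to\infty$
\[
\sqrt{b/E\mathcal C}\,\big(\bar V_b-f(x)\big)\Rightarrow\mathcal N\big(0,\operatorname{Var}V(x)\big).
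\]
\end{theorem}

The limit theorem removes the factor $\log\log\log b$ from that of \cite{BL}. It is better, however, to spend the whole budget on one replication. For fixed $\Sigma$ and $x$, the error then decays exponentially in the cube root of the expected cost.

The second result needs some notation. For $B\subseteq[d]$, let $s(i\mid B)$ be the $L^2$ distance from $\xi_i$ to the affine hull of $\{\xi_j:j\in B\}$, with $s(i\mid\emptyset)=\infty$. This is the standard error of ordinary kriging. For $t>0$, let $r(t)\in[d]$ be the largest length of a sequence $i_1,\dots,i_r$ such that
\[
s(i_l\mid\{i_1,\dots,i_{l-1}\})>t\quad\text{for all }l.
\]
For $\alpha\in(0,1)$ define
\[
\mathcal H_\alpha=\inf_{\delta>0}\left\{r(\delta)+\int_0^\delta t^{\alpha-1}r(t)\log\frac{ed}{r(t)}\,dt\right\},\qquad
\kappa=E\exp\Big(\max_i\xi_i\Big).
\]
Both quantities are at least one.

\begin{theorem}\label{T2}
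For every $x\in\R^d$, the variable $\widetilde V(x)$ is bounded, $E\widetilde V(x)=f(x)$, and the expected cost is at most $N\cdot(L/\eps)^{C}$. If $\log N\ge C_\alpha\kappa^8\eps^{-4}\mathcal H_\alpha$ for some $\alpha\in(0,1)$, then
\begin{equation}\label{err}
E\left|\frac{\widetilde V(M)}{f(M)}-1\right|=\int_{\R^d}E\big|\widetilde V(x)-f(x)\big|\,dx\le\eps .
\end{equation}
Here the randomness used by the estimator is independent of $M$.
\end{theorem}

We say that the field has \emph{smoothness $\nu>0$} if it is defined on a compact cube containing $T$ and the map $t\mapsto X(t)\in L^2$ is of class $C^\nu$. This means that the map has derivatives up to order $\lceil\nu\rceil-1$, and that those of highest order are H\"older with exponent $\nu-\lceil\nu\rceil+1$.

\begin{corollary}\label{C1}
Fix a field with $E\exp(\sup_TX)<\infty$. For all $d\ge2$ and all locations with $\Sigma$ nonsingular, (\ref{err}) holds with
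\begin{enumerate}
\item[(a)] $\log N=O(\eps^{-4}d/(\log d)^{\beta})$, for any $\beta<1/2$;
\item[(b)] $\log N=O(\eps^{-4}d^{\beta})$, for any $\beta>1-\nu/m$, if the field has smoothness $\nu\le m$;
\item[(c)] $\log N=O(\eps^{-4}(\log d)^{\beta})$, for any $\beta>m/\nu$, if the field has smoothness $\nu>m$.
\end{enumerate}
The implied constants depend only on the field and on $\beta$. In case (c), for fixed $\eps$, the expected cost is bounded by a polynomial in $L$ whose degree is an absolute constant.
\end{corollary}

The two theorems serve different purposes. Theorem \ref{T1} controls the error at every $x$, but its cost is exponential in $d$. Theorem \ref{T2} controls the relative error on average over data from the model, and it is meant for a fixed accuracy. The variance of $\widetilde V(x)$ is finite but may be exponential in $d$. We do not claim that either cost is optimal.

\subsection{Proof of Theorem \ref{T1}}

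By Proposition \ref{P2}, $|W_{n_0+2k}-W_{n_0+2k-2}|\le5\cdot4^{-k}2^{-n_0}$. Hence $|V(x)-f(x)|\le(1+\frac52)2^{-n_0}\le\eps$. Conditioning on $R$ gives an absolutely convergent telescoping series,
\[
EV(x)=EW_{n_0}+\sum_{k\ge1}\left(EW_{n_0+2k}-EW_{n_0+2k-2}\right)=f(x).
\]
The claims about $\mathcal C$ follow from Proposition \ref{P2}, because $R$ is geometric. By the strong law of large numbers, the number of completed replications divided by $b$ tends to $1/E\mathcal C$. Anscombe's theorem then gives the limit law. \qed

\subsection{The Entropy of One Guess}

We now turn to Theorem \ref{T2}. Suppose that we observe the maximum of several independent variables. The next lemma bounds the uncertainty about which variable attained it, by comparing the spread of the winner with its margin of victory. We write $\Ent(\cdot\mid\cdot)$ for conditional Shannon entropy.

\begin{lemma}\label{L2}
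Let $k\ge1$, and let $\zeta_0,\dots,\zeta_k$ be independent, with positive continuous densities $\rho_j$ and distribution functions $F_j$. Suppose that $F_0$ is log-concave. For $j\ge1$, suppose that $\rho_j$ is log-concave with standard deviation at most $s_j<\infty$. Put $s_0=\infty$. Let $J$ be the index of the largest variable, and let $G$ be the gap between the two largest. Then, for $\alpha\in(0,1)$,
\[
\Ent(J\mid\zeta_J)\le C_\alpha k^3\,\mathcal R,\qquad\text{where }\ \mathcal R=E\left[\min(1,s_J/G)^\alpha\right].
\]
\end{lemma}

\begin{proof}
Let $y_0$ be the largest of the $(1-\frac1{2k})$-quantiles of $\zeta_0,\dots,\zeta_k$, and let $a$ be an index attaining it. Any $k$ of the variables are all at most $y_0$ with probability at least $1/2$. If $a=0$, then $\mathcal R\ge P(J=0)\ge1/(4k)$. As the entropy is at most $\log(k+1)$, this case is done. Assume from now on that $a\ge1$, and write $s=s_a$.

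\emph{Preliminary bounds.} For $j\ge1$ let $\mu_j\le y_0$ be the median of $\zeta_j$, so that $E|\zeta_j-\mu_j|\le s_j$. On $[\mu_j-4s_j,\mu_j]$ the survival function of $\zeta_j$ falls from at least $3/4$ to $1/2$. A log-concave density has a nondecreasing hazard rate, so this rate is at least $\log(3/2)/(4s_j)\ge1/(10s_j)$ to the right of $\mu_j$. Therefore
\begin{equation}\label{haz}
P(\zeta_j>y_0)\le10s_j\rho_j(y_0),\qquad P(y_0<\zeta_j\le y_0+10s_j)\ge\tfrac12P(\zeta_j>y_0).
\end{equation}
Since $P(\zeta_a>y_0)=1/(2k)$, Markov's inequality gives $y_0-\mu_a\le2ks$. Hence
\begin{equation}\label{mean}
E|\zeta_a-y_0|\le3ks .
\end{equation}

Let $\omega=\max_{j\ne a}\zeta_j$, with density $\rho$ and distribution function $F$. Define $D>0$ by $F(y_0-D)=F(y_0)/2$, and put $\chi=\min(1,s/D)$. Every $F_j$ is log-concave, so $\rho/F=\sum_{j\ne a}\rho_j/F_j$ is nonincreasing. Its integral over $[y_0-D,y_0]$ is $\log2$. It follows that
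\begin{equation}\label{flat}
\rho(y)\le\sum_{j\ne a}\frac{\rho_j(y)}{F_j(y)}\le\frac2D\qquad\text{for }y\ge y_0-D/2 .
\end{equation}
By (\ref{haz}), the event $\{y_0-D<\omega\le y_0<\zeta_a\le y_0+10s\}$ has probability at least $1/(16k)$. On this event $J=a$ and $G\le D+10s$. Consequently
\begin{equation}\label{chi}
\chi\le\chi^\alpha\le Ck\mathcal R .
\end{equation}
We now bound the two terms in
\begin{equation}\label{split}
\Ent(J\mid\zeta_J)\le\Ent(1\{J=a\}\mid\zeta_J)+P(J\ne a)\log k .
\end{equation}

\emph{The first term.} It equals $\int h(\rho_aF,\rho F_a)\,dy$, where $h(u,v)=u\log(1+v/u)+v\log(1+u/v)$. The inequality $\log(1+t)\le t^\gamma/\gamma$, valid for $0<\gamma\le1$, gives
\[
h(u,v)\le C_\alpha\min(u^\alpha v^{1-\alpha},\,u^{1-\alpha}v^\alpha).
\]
For $y<y_0-D/2$ use the first bound and H\"older's inequality. For the other $y$ use the second bound and (\ref{flat}). The integral is then at most
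\[
C_\alpha\left[P(\zeta_a<y_0-D/2)^\alpha+(2/D)^\alpha\int\rho_a^{1-\alpha}\right].
\]
The probability is at most $6ks/D$, by (\ref{mean}). A log-concave density with mean $\mu$ and standard deviation $\sigma$ is bounded by $C\sigma^{-1}e^{-c|y-\mu|/\sigma}$, so $\int\rho_a^{1-\alpha}\le C_\alpha s^\alpha$. The first term is also at most $\log2$. It is therefore at most $C_\alpha k\chi^\alpha\le C_\alpha k^2\mathcal R$.

\emph{The second term.} We have
\[
P(J\ne a)\le P(J=0)+P(\zeta_a<\omega\le y_0)+\sum_{j\ne0,a}P(\zeta_j>y_0).
\]
First, $P(J=0)\le\mathcal R$. Next, (\ref{mean}) and (\ref{flat}) give
\[
P(\zeta_a<\omega\le y_0)\le P(\zeta_a<y_0-D/2)+\frac2DE|\zeta_a-y_0|\le\frac{12ks}D,
\]
so this probability is at most $12k\chi$.

Now take $j\ne0,a$. If $s_j\le s$, then (\ref{haz}) and (\ref{flat}) give $P(\zeta_j>y_0)\le20\chi$. If $s_j>s$, consider the event that $\zeta_j\in(y_0,y_0+10s_j]$, that $\zeta_a\in[y_0-12ks,y_0]$, and that all the other variables are at most $y_0$. By (\ref{haz}) and (\ref{mean}), its probability is at least $\frac12P(\zeta_j>y_0)\cdot\frac14\cdot\frac12$. On this event $J=j$ and $G\le22ks_j$. Hence $P(\zeta_j>y_0)\le Ck\mathcal R$.

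Together with (\ref{chi}), these bounds give $P(J\ne a)\le Ck^2\mathcal R$. The lemma follows from (\ref{split}).
\end{proof}

\subsection{The Entropy of the Whole Partition}

A Poisson point is observed only on its own block. Its kriging errors therefore depend on the random partition, and they may be large exactly where the gaps are small. We deal with this dependence by integrating over the height of the point and then using the randomness of the order.

\begin{proposition}\label{P3}
Let the order $\prec$ be uniform and independent of the Poisson process. For $\alpha,\eta\in(0,1)$,
\[
P\left(\log\frac1{q(\Pi\mid M)}>C_\alpha\kappa^8\eta^{-4}\mathcal H_\alpha\right)\le2\eta .
\]
\end{proposition}

\begin{proof}
Let $G_i$ be the gap between the two largest $i$-th coordinates of the Poisson points. Let $B_i$ be the set of indices $j\prec i$ in the same block of $\Pi$ as $i$. Put
\[
Z=\sum_{i=1}^d\min\big(1,s(i\mid B_i)/G_i\big)^\alpha .
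\]

\emph{Part 1: reduction to $EZ$.} Fix the order and $n\ge2$. Let $i$ be the $n$-th index and $I=I_{n-1}$, and condition on $(M_I,\Pi_I)=(x_I,\pi)$. For $B\in\pi$, let $\zeta_B$ be the $i$-th coordinate of the point of block $B$. Let $\zeta_0$ be the largest $i$-th coordinate of the remaining points. By D2) these variables are independent, with positive continuous densities. Their maximum is $M_i$, and the identity of the winner determines $\Pi_{I_n}$.

To check the other hypotheses of Lemma \ref{L2}, note that for any index $j$ and any measurable $\varphi\ge0$, the substitution $v=u+\xi_j$ gives
\begin{equation}\label{tilt}
\int\varphi(y)\lambda(y)\,dy=\int e^{-v}E\left[e^{\xi_j}\varphi\big(v\one+\xi-\xi_j\one\big)\right]dv .
\end{equation}
Taking $j=i$ shows that the distribution function of $\zeta_0$ satisfies
\[
(\log F_0)'(v)=e^{-v}E\left[e^{\xi_i};\ v+\xi_l-\xi_i<x_l\text{ for all }l\in I\right].
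\]
This is decreasing in $v$, so $F_0$ is log-concave.

Next take $j\in B$. The factor $e^{\xi_j}$ in (\ref{tilt}) changes the mean of $\xi-\xi_j\one$ but not its covariance. So, under the Gaussian density proportional to $\lambda(x_B,\cdot)$, the variance of the $i$-th coordinate is the conditional variance of $\xi_i-\xi_j$ given $(\xi_l-\xi_j)_{l\in B}$. This equals $s(i\mid B)^2$. By D2), the point of block $B$ has this Gaussian law restricted to a convex set. Such a restriction has log-concave marginals and does not increase the variance of any coordinate, by Pr\'ekopa's theorem and the Brascamp--Lieb inequality \cite{BrL}.

Lemma \ref{L2} therefore applies with $k=|\pi|$ and $s_B=s(i\mid B)$. The entropy in the lemma is the conditional expectation of minus the logarithm of the $n$-th factor of $q(\Pi\mid M)$ in (\ref{q}). The variable $\min(1,s_J/G)^\alpha$ is the $i$-th term of $Z$. Indeed, both equal one if $\zeta_0$ wins, while if $\zeta_B$ wins then $B_i=B$ and $G=G_i$. All factors in (\ref{q}) are at most one, and $|\Pi_I|\le|\Pi|$. Summing over $n$, we obtain for every $k_0\ge1$
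\begin{equation}\label{red}
E\left[1\{|\Pi|\le k_0\}\log\frac1{q(\Pi\mid M)}\right]\le C_\alpha k_0^3\,EZ .
\end{equation}

\emph{Part 2: integrating over the height.} Let $\xi$ be independent of $M$ and of $\prec$. Put $\theta_i=M_i-\xi_i$ and $\theta_*=\min_i\theta_i$. The $\theta_i$ are almost surely distinct. If the point $u\one+\xi$ is added to the process, its block is $\{i:\theta_i<u\}$, and its gap at such an $i$ is $u-\theta_i$. Write
\[
s_i(u)=s(i\mid\{j\prec i:\theta_j<u\}).
\]
The Mecke formula for Poisson processes gives
\begin{equation}\label{mecke}
E|\Pi|=Ee^{-\theta_*},\qquad
EZ=E\int_{\theta_*}^\infty e^{-u}\sum_{i:\,\theta_i<u}\min\Big(1,\frac{s_i(u)}{u-\theta_i}\Big)^\alpha du .
\end{equation}
We have $\min_iM_i\ge\max_n\{-\log A_n+\min_iX_n(t_i)\}$. The right side is a Gumbel variable with location $\log Ee^{\min_i\xi_i}$. By the symmetry of $\xi$ and Jensen's inequality, $Ee^{-\min_iM_i}\le1/Ee^{-\max_i\xi_i}\le\kappa$. Hence
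\begin{equation}\label{kap}
E|\Pi|=Ee^{-\theta_*}\le\kappa^2 .
\end{equation}

Fix $\delta>0$ and $u$. Consider the indices with $\theta_i<u$ and $s_i(u)>\delta$, listed in the order $\prec$. They form a sequence as in the definition of $r(\delta)$, so there are at most $r(\delta)$ of them. Every other index with $\theta_i<u$ satisfies $s_i(u)\le\min(\delta,\bar s_i)$, where
\[
\bar s_i=s(i\mid\{j\prec i:\theta_j<\theta_i\})
\]
does not depend on $u$. Since $\int_{\theta_i}^\infty e^{-u}(u-\theta_i)^{-\alpha}du=\Gamma(1-\alpha)e^{-\theta_i}$, we deduce from (\ref{mecke}) that
\begin{equation}\label{EZ}
EZ\le E\left[e^{-\theta_*}\Big(r(\delta)+\Gamma(1-\alpha)\sum_i\min(\delta,\bar s_i)^\alpha\Big)\right].
\end{equation}

\emph{Part 3: using the random order.} Condition on $\theta$ and on the set $I_n$. The $n$-th index $i$ is then uniform on $I_n$, and $\bar s_i=s(i\mid\{j\in I_n:\theta_j<\theta_i\})$. Listing $I_n$ by increasing $\theta$ shows that this last quantity exceeds $t$ for at most $r(t)$ elements of $I_n$. Therefore
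\[
E\big[\#\{i:\bar s_i>t\}\mid\theta\big]\le\sum_{n=1}^d\min\Big(1,\frac{r(t)}n\Big)\le r(t)\log\frac{ed}{r(t)} .
\]
Now $\min(\delta,\bar s_i)^\alpha=\alpha\int_0^\delta t^{\alpha-1}1\{\bar s_i>t\}\,dt$. Inserting this in (\ref{EZ}), using (\ref{kap}) and optimizing over $\delta$, we obtain $EZ\le C_\alpha\kappa^2\mathcal H_\alpha$.

Finally take $k_0=\kappa^2/\eta$. Then $P(|\Pi|>k_0)\le\eta$ by (\ref{kap}), and the right side of (\ref{red}) is at most $C_\alpha\kappa^8\eta^{-3}\mathcal H_\alpha$. Markov's inequality completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{T2}}

\emph{Mean and cost.} By Theorem \ref{T1}, the conditional mean of $\widetilde V(x)$ given $\hat f(x)$ is $f(x)$. Boundedness follows from Lemma \ref{L1} and Theorem \ref{T1}. Items 1 to 3 of Section \ref{final} cost $N(L/\eps)^{O(1)}$. Since $\log(1/\eps_x)\le CdL+\log(1/\eta)$, item 4 has expected cost $2^{-d}\cdot2^d(L/\eps)^{O(1)}$.

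\emph{Omitted partitions.} Each step of a run uses at most $d^2$ approximate weights. If all of them are within a factor $e^{\eta'}$ of the truth, each transition probability is at least $e^{-2d\eta'}$ times the exact one. So, given the order, a run returns $\pi$ with probability at least
\[
\left[e^{-2d\eta'}\big(1-d^2e^{-1/\eta'}\big)\right]^dq(\pi\mid x)\ge\tfrac12q(\pi\mid x).
\]
Put $f_{\mathcal L}(x)=\sum_{\pi\in\mathcal L}f(x,\pi)$, with $\mathcal L=\emptyset$ when $\bar\Lambda(x)>d/\eta$. By D1), $\int E[f(x)-f_{\mathcal L}(x)]\,dx$ is the probability that $\Pi$ is missing from the list built at $x=M$. Let $h_0$ be the threshold in Proposition \ref{P3}. Then
\[
\int E[f(x)-f_{\mathcal L}(x)]\,dx\le P\big(\bar\Lambda(M)>d/\eta\big)+2\eta+\exp\left(-\tfrac12Ne^{-h_0}\right)\le4\eta,
\]
provided that $N\ge2e^{h_0}\log(1/\eta)$. The hypothesis on $N$ ensures this when its constant $C_\alpha$ is large enough.

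\emph{Errors in the retained terms.} Suppose that $\bar\Lambda(x)\le d/\eta$. The variable $\hat f(x,\pi)$ uses at most $2d$ approximate weights. Outside an event of probability $2de^{-1/\eta'}$,
\[
\left|\log\big(\hat f(x,\pi)/f(x,\pi)\big)\right|\le d\eta'+2\eta'\Lambda(x)\le3d\eta'/\eta .
\]
On that event the ratio is still at most $\exp(d/\eta+CdL^2)$. With $\eta'=c\eta^2/L^3$ and $c$ small, these bounds give $E|\hat f(x,\pi)-f(x,\pi)|\le\eta f(x,\pi)$. The approximations are drawn afresh once $\mathcal L$ is known, so $E|\hat f(x)-f_{\mathcal L}(x)|\le\eta f(x)$. Thus $\int E|\hat f(x)-f(x)|\,dx\le5\eta$.

\emph{The correction.} From item 4,
\[
E|\widetilde V(x)-f(x)|\le E|\hat f(x)-f(x)|+E|V(x)-\hat f(x)|\le2E|\hat f(x)-f(x)|+\eps_x .
\]
Since $\int\eps_x\,dx\le\eta$, the integral in (\ref{err}) is at most $11\eta=\eps$. The equality in (\ref{err}) holds because $f$ is positive and is the density of $M$. \qed

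\section{Examples}\label{S4}

\begin{proof}[Proof of Corollary \ref{C1}]
We have $\kappa\le E\exp(\sup_TX)$ for all choices of locations, so it suffices to bound $\mathcal H_\alpha$. In this proof, implied constants may depend on the field and on the exponents.

(a) The variables in a sequence counted by $r(t)$ are $t$-separated in $L^2$. Sudakov's inequality gives $ct\sqrt{\log r(t)}\le E\max_i\xi_i\le\log\kappa$. So $r(\delta)\le\sqrt d$ for some $\delta=O((\log d)^{-1/2})$. Since $r\log(ed/r)\le d$, we obtain $\mathcal H_\alpha=O(d(\log d)^{-\alpha/2})$. Take $\alpha$ close to one.

For (b) and (c) we first show that
\begin{equation}\label{width}
r(t)=O\big(t^{-m/\nu}\log(2/t)\big),\qquad0<t\le1.
\end{equation}
The proof is a determinant argument of the kind used in \cite{DPW}. Divide the cube into subcubes whose side is a small multiple of $t^{1/\nu}$. The Taylor coefficients of $X(\cdot)$ at their centers span a subspace $\mathcal E\subset L^2$ of dimension $O(t^{-m/\nu})$, and every difference $\xi_i-\xi_j$ lies within $t/4$ of $\mathcal E$. Let $D\ge1$ bound the $L^2$ diameter of the field.

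Take a sequence $i_1,\dots,i_r$ with $r=r(t)$. The vectors $\xi_{i_l}-\xi_{i_1}$, $2\le l\le r$, span a parallelepiped of volume at least $t^{r-1}$. Apply the linear map which multiplies $\mathcal E$ by $t/(4D)$ and fixes its orthogonal complement. The images of the vectors have norm at most $t/2$, while the volume is multiplied by at least $(t/4D)^{\dim\mathcal E}$. Hence $2^{r-1}\le(4D/t)^{\dim\mathcal E}$, which proves (\ref{width}). In particular, $r(t)=O(t^{-\varrho})$ on $(0,1]$ for every $\varrho>m/\nu$.

(b) Here $\varrho>1>\alpha$. Taking $\delta=1$ gives
\[
\mathcal H_\alpha=O\Big(1+\log(ed)\int_0^1t^{\alpha-1}\min(d,t^{-\varrho})\,dt\Big)=O\big(d^{1-\alpha/\varrho}\log d\big).
\]
Take $\alpha$ close to one and $\varrho$ close to $m/\nu$.

(c) Choose $m/\nu<\varrho<\alpha<1$ with $\varrho/\alpha\le\beta$, and take $\delta=(\log(ed))^{-1/\alpha}$. Then
\[
\mathcal H_\alpha=O\big(\delta^{-\varrho}+\delta^{\alpha-\varrho}\log(ed)\big)=O\big((\log d)^{\varrho/\alpha}\big).
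\]
We may take $\beta<1$, so $N=d^{o(1)}$ for fixed $\eps$. The last claim follows from Theorem \ref{T2} and $d\le L$.
\end{proof}

The squared exponential covariance has every smoothness, so case (c) applies to it in every spatial dimension. A Mat\'ern field with parameter $\nu_0$ has every smoothness $\nu<\nu_0$. Case (c) thus covers, for example, $\nu_0=3/2$ on the line and $\nu_0=5/2$ in the plane. For both families, $\log\|\Sigma^{-1}\|$ is bounded by a polynomial in the inverse of the smallest distance between locations \cite[Chapter 12]{We}. So if that distance is at least $d^{-O(1)}$, as on a regular grid, the cost is polynomial in $d$ and $\log(2+\|x\|)$.

Rough fields fall under case (b). For a fractional Brownian field in the plane with Hurst index $H$, observed at distinct nonzero locations in a square, we can take $N=\exp(d^{1-H/2+o(1)})$.

\section{Appendix: Details of the Numerical Subroutines}\label{S5}

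\subsection{Proof of Proposition \ref{P1}}\label{A1}

Put $\ell=n+3L+4$, $\tau_0=3\ell$ and $K=6d\tau_0$. Note that $\ell\ge8$ and $K\le6\ell^2$.

\emph{Perturbation.} Replace $g$ by $g+2^{-\ell}U$, with $U$ uniform on $[0,1]^d$. By (\ref{eig}) and the Cauchy--Schwarz inequality, each $z_{S,j}$ changes by at most $2^{L/2-\ell}\sqrt d$. So each $p_S$ changes by at most $d^{3/2}2^{L/2-\ell}\le2^{-n-1}$.

The coefficient of $U_j$ in the new $z_{S,j}$ is $2^{-\ell}\sqrt{(\Theta_S^{-1})_{jj}}\ge2^{-\ell-L/2}$. Thus $P(|z_{S,j}|<4^{-\ell})\le2^{1+L/2-\ell}$. There are at most $d2^d\le4^L$ pairs $(S,j)$. So, with probability at least $1/2$, all the new values satisfy $|z_{S,j}|\ge4^{-\ell}$. Redraw $U$ until this happens; each trial costs $O(2^dd^3)$. From here on we use the perturbed $g$.

\emph{Starting value.} Write (\ref{ode}) as $\mathbf p'(\tau)=\mathcal A(\tau)\mathbf p(\tau)$. We use the maximum norm and the corresponding operator norm. Start at $\tau_0$ from the vector with entries $1\{z_{S,j}>0\text{ for all }j\in S\}$. Since $|z_{S,j}|e^{\tau_0}\ge2^\ell$, its distance from $\mathbf p(\tau_0)$ is at most $d\exp(-4^\ell/2)\le2^{-K}$.

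\emph{Integration.} Go from $\tau_0$ to $0$ in $4\tau_0$ steps of length $1/4$. In each step use the Taylor polynomial of degree $K$ of the solution through the current vector.

If $|\operatorname{Im}\tau|\le1/2$, then $z=z_{S,j}e^\tau$ satisfies $\operatorname{Re}z^2\ge|z|^2/2$. Hence $|\psi(z)|\le1$ and $\|\mathcal A(\tau)\|\le d$. For real $\tau$, the fundamental matrix from $\tau$ to $\tau+v$ is therefore analytic in $v$, with norm at most $e^{d|v|}$ for $|v|\le1/2$. By Cauchy's estimates, truncating its series after degree $K$ at $v=-1/4$ causes an error of at most $e^{d/2}2^{-K}$. The truncated matrix has norm at most $e^{d/4}+e^{d/2}2^{-K}\le2^d$.

The exact solution has norm at most one on the real line. So the errors $e_i$ after $i$ steps satisfy $e_0\le2^{-K}$ and $e_{i+1}\le2^d(e_i+2^{-K})$. The final error is at most
\[
(4\tau_0+1)2^{4d\tau_0-K}\le2^{-\tau_0}\le2^{-n-1}.
\]
Adding the perturbation error gives $2^{-n}$.

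\emph{Cost.} The matrix $\mathcal A(\tau+v)=\sum_l\mathcal A_lv^l$ has at most $d2^d$ nonzero entries. Each has the form $(2\pi)^{-1/2}z\exp(v-z^2e^{2v}/2)$, so its first $K$ coefficients take $O(K^2)$ operations. The Taylor coefficients $\mathbf c_l$ of the solution satisfy
\[
(l+1)\mathbf c_{l+1}=\sum_{i=0}^l\mathcal A_i\mathbf c_{l-i}.
\]
One step therefore costs $O(d2^dK^2)$, and all the steps together cost $O(2^dd^3\ell^3)$. \qed

\subsection{Proof of Lemma \ref{L1}}\label{A2}

We use the theorem of Dyer, Frieze and Kannan \cite{DFK}. Suppose that a convex body is given by a membership test, together with an inscribed and a circumscribed ball. Then its volume can be approximated with relative error $\epsilon$ and failure probability $\delta$, at a cost polynomial in the dimension, $1/\epsilon$, $\log(1/\delta)$ and the logarithm of the ratio of the radii.

Passing to a subset of the locations does not increase $L$, so assume that $I=[d]$. If $S=B^c$ is empty, then $w_B=\lambda(x)$ is explicit. Otherwise
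\[
w_B=\lambda(x)\int_{\R_+^S}e^{-Q(y)}dy,\qquad Q(y)=\tfrac12y^T\Theta_Sy-g_S^Ty .
\]
By (\ref{eig}), the minimizer of $Q$ on $\R_+^S$ has norm at most $2^{CL}$. The ellipsoid method finds, at polynomial cost, a point $y^*\ge0$ at which $Q$ is within $\eta'/4$ of this minimum. Let $v(t)$ be the volume of the convex body
\[
\mathcal K_t=\{y\ge0:Q(y)\le Q(y^*)+t\}.
\]
Replacing $Q$ by $\max(Q,Q(y^*))$ shows that $w_B$ is within a factor $e^{\eta'/4}$ of $\lambda(x)e^{-Q(y^*)}\mathcal I$, where $\mathcal I=\int_0^\infty e^{-t}v(t)\,dt$.

By (\ref{eig}), $\mathcal K_t$ contains the cube $y^*+[0,2^{-CL}\min(t,1)]^S$ and lies within distance $2^{CL}(1+t)$ of the origin. In particular $e^{-CL^2}\le\mathcal I\le e^{CL^2}$.

The function $v$ is nondecreasing. By convexity, $y^*+(t'/t)(\mathcal K_t-y^*)\subseteq\mathcal K_{t'}$ for $0<t'<t$, so $v(t)/t^{|S|}$ is nonincreasing. Also $\mathcal I\ge v(1)/e$. These facts show that restricting the integral to $[c\eta',\,C(d^2+\log(1/\eta'))]$, and making $v$ constant between the points of a geometric grid of ratio $1+c\eta'/d$, changes $\mathcal I$ by a factor of at most $e^{\eta'/4}$.

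The grid has $(d/\eta')^{O(1)}$ points. Estimate the volume at each of them within a factor $e^{\eta'/4}$, with total failure probability at most $e^{-1/\eta'}$. Project the resulting estimate of $\mathcal I$ onto $[e^{-CL^2},e^{CL^2}]$ and multiply it by $\lambda(x)e^{-Q(y^*)}$. This gives $\hat w$. \qed

\begin{thebibliography}{99}

\bibitem{AE} P. Andersson and A. Engberg. Variational inference for max-stable processes. arXiv:2212.07210.

\bibitem{BHK} A. Bj\"orklund, T. Husfeldt and M. Koivisto. Set partitioning via inclusion-exclusion. \emph{SIAM J. Comput.} 39 (2009).

\bibitem{BL} J. Blanchet and Z. Liu. Malliavin-based multilevel Monte Carlo estimators for densities of max-stable processes. arXiv:1702.00428.

\bibitem{BrL} H. J. Brascamp and E. H. Lieb. On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. \emph{J. Funct. Anal.} 22 (1976).

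\bibitem{CHG} S. Castruccio, R. Huser and M. G. Genton. High-order composite likelihood inference for max-stable distributions and processes. arXiv:1411.0086.

\bibitem{CD} S. Chatterjee and P. Diaconis. The sample size required in importance sampling. \emph{Ann. Appl. Probab.} 28 (2018).

\bibitem{DPW} R. DeVore, G. Petrova and P. Wojtaszczyk. Greedy algorithms for reduced bases in Banach spaces. \emph{Constr. Approx.} 37 (2013).

\bibitem{DEO} C. Dombry, S. Engelke and M. Oesting. Bayesian inference for multivariate extreme value distributions. arXiv:1611.05602.

\bibitem{DE} C. Dombry and F. \'Eyi-Minko. Regular conditional distributions of continuous max-infinitely divisible random fields. \emph{Electron. J. Probab.} 18 (2013), no. 7.

\bibitem{DER} C. Dombry, F. \'Eyi-Minko and M. Ribatet. Conditional simulation of max-stable processes. \emph{Biometrika} 100 (2013).

\bibitem{DFK} M. Dyer, A. Frieze and R. Kannan. A random polynomial-time algorithm for approximating the volume of convex bodies. \emph{J. ACM} 38 (1991).

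\bibitem{HDRG} R. Huser, C. Dombry, M. Ribatet and M. G. Genton. Full likelihood inference for max-stable data. arXiv:1703.08665.

\bibitem{KC} J. Kohonen and J. Corander. Computing exact clustering posteriors with subset convolution. arXiv:1310.1034.

\bibitem{KLW} A. Kong, J. S. Liu and W. H. Wong. Sequential imputations and Bayesian missing data problems. \emph{J. Amer. Statist. Assoc.} 89 (1994).

\bibitem{KT} T. Koyama and A. Takemura. Calculation of orthant probabilities by the holonomic gradient method. arXiv:1211.6822.

\bibitem{LPB} P. L'Ecuyer, F. Puchhammer and A. Ben Abdellah. Monte Carlo and quasi-Monte Carlo density estimation via conditioning. arXiv:1906.04607.

\bibitem{McL} D. McLeish. A general method for debiasing a Monte Carlo estimator. \emph{Monte Carlo Methods Appl.} 17 (2011).

\bibitem{Pl} R. L. Plackett. A reduction formula for normal multivariate integrals. \emph{Biometrika} 41 (1954).

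\bibitem{RG} C.-H. Rhee and P. W. Glynn. Unbiased estimation with square root convergence for SDE models. \emph{Oper. Res.} 63 (2015).

\bibitem{RV} D. Russo and B. Van Roy. Eluder dimension and the sample complexity of optimistic exploration. \emph{Advances in Neural Information Processing Systems} 26 (2013).

\bibitem{Se} R. Seidel. Backwards analysis of randomized geometric algorithms. In \emph{New Trends in Discrete and Computational Geometry}, Springer, 1993.

\bibitem{WT} J. L. Wadsworth and J. A. Tawn. Efficient inference for spatial extreme value processes associated to log-Gaussian random functions. \emph{Biometrika} 101 (2014).

\bibitem{We} H. Wendland. \emph{Scattered Data Approximation}. Cambridge University Press, 2005.

\end{thebibliography}

\end{document}
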